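# Order-Independent and Max-Linear Online Bin Packing: Tight Worst-Case Ratios over Finite Sets of Sizes above 1/3

Claude

*Autonomous unpublished manuscript*

**SUMMARY** Fujiwara, Wanikawa, and Yamamoto studied online bin packing with finitely many item sizes under two restrictions on the algorithm. The first is that the number of used bins does not depend on the arrival order. The second, stronger one is that this number is max-linear. We ask what these restrictions cost. In the worst case over finite sets of sizes above $1/3$, we show that the optimal asymptotic approximation ratio is exactly $\sqrt2$ under the first restriction and exactly $3/2$ under the second, compared with $4/3$ without restriction. The same three values arise as limits on a family of complement-closed sets. We also show that if the whole packing is order-independent, as in their algorithm DAR, then the optimal ratio on $\{1/N,2/N,\dots,1\}$ tends to $1.69103\ldots$.

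**key words:** *bin packing problem, online algorithm, competitive analysis, order independence, Ramsey's theorem*

## 1. Introduction

In online bin packing, items with sizes in $(0,1]$ arrive one at a time, and each must be put irrevocably into a bin of capacity one. Write $ALG(I)$ for the number of non-empty bins that a deterministic online algorithm produces on input $I$, and $OPT(I)$ for the minimum possible number. The *asymptotic approximation ratio* is

$$R_{ALG}=\lim_{m\to\infty}\ \sup_{OPT(I)\ge m}\frac{ALG(I)}{OPT(I)}.$$

Fujiwara, Wanikawa, and Yamamoto [1] gave a closed formula for $R_{ALG}$ when the item sizes form a finite complement-closed set and the algorithm satisfies two restrictions. The number of bins must be a function of the numbers of items of each size. This function must also be a maximum of linear functions, up to a bounded error.

Their aim is a toolkit for constructing optimal algorithms, and they argue through examples that order independence does not change the problem significantly. This raises a question that, to our knowledge, has not been studied: *do the restricted classes contain optimal algorithms, and if not, how much is lost?*

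One might expect no loss, since an algorithm could waste bins on easy orders until all orders cost the same. However, a bin can be wasted only by putting an item into it, and that bin may be useless when an empty one is needed later. We show that this obstacle cannot be avoided.

### 1.1 Our Contribution

We determine the supremum of the optimal ratio over all finite sets of sizes in $(1/3,1]$, where the set is known to the algorithm (Theorem 3).

| Online algorithms | Supremum of the optimal ratio |
|---|---|
| unrestricted | $4/3$ |
| order-independent number of bins | $\sqrt2$ |
| max-linear | $3/2$ |

The last two rows are our main result, and the first is the baseline. Thus each restriction causes a further loss. Eight sizes already suffice to make every order-independent algorithm suboptimal. The three values are also the limits on a family of complement-closed sets, so the losses occur within the setting of [1].

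In addition, we consider algorithms whose packing itself is order-independent, such as algorithm DAR of [1]. On $\{1/N,\dots,N/N\}$ their optimal ratio tends to the Harmonic constant $1.69103\ldots$ (Theorem 4).

### 1.2 Related Work

For arbitrary sizes, the optimal ratio lies between $1.54278$ [2] and $1.57829$ [3]. A recent preprint [4] reports the upper bound $1.578215$. For the two sizes $\frac12\pm\delta$ with $0<\delta<\frac16$, the optimal ratio is $4/3$ [5], [6]. Other pairs of sizes are treated in [6]–[8].

Items larger than $1/3$ are closely related to packing with at most two items per bin. For that problem, Babel et al. [9] proved a lower bound of $\sqrt2$ and an upper bound of $1+1/\sqrt5$. The lower bound was later raised to $10/7$ [10]. These lower bounds use a number of sizes that grows with the input, so they do not apply to a fixed finite set. Our bound $\sqrt2$ has a different proof.

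We borrow several techniques. Reserving a fixed fraction of small items for combination with large ones goes back to Lee and Lee [11]. The red and blue terminology, and analysis by a size threshold, appear in Seiden [12]. The optimality of Best Fit for matching items to earlier ones is familiar from average-case analysis; see Shor [13]. The use of Ramsey's theorem [14] to make an algorithm depend only on the relative order of values follows Yao [15].

## 2. Item Sizes and Classes of Online Algorithms

### 2.1 Item Sizes

Let $S\subset(0,1]$ be a set of $d$ sizes. It is *complement-closed* [1] if every non-full bin can be filled exactly by adding items with sizes in $S$. This holds whenever $1/N\in S$ for an integer $N$ and all sizes are multiples of $1/N$.

An item is *small* if its size is at most $1/2$, and *large* otherwise. The *gap* of a large item is one minus its size. An item *opens* a bin if it is put into an empty bin, and *joins* a bin otherwise. It is *alone* as long as its bin holds no other item.

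**Definition 1.** The set $S$ *contains a staircase of length $K$* if there are numbers $\frac13<g_1<\dots<g_K<\frac12$ with $g_a\in S$ and $1-g_a\in S$ for all $a$. Items of size $g_a$ or $1-g_a$ are said to be at *position* $a$.

Among items of a staircase, any two small items fit together. No two large items fit together, and no three items do. A small item at position $a$ fits with a large item at position $a'$ if and only if $a\le a'$.

Our lower bounds use only these items. They arrive in *batches* of $m$ identical items, where $m$ is a large integer.

**Observation 1.** *Suppose that an input starts with a large batch and contains $r$ small batches. Suppose also that every other large batch is at a lower position than all small batches arriving after it. Then the small items open at least $(r-1)m/2$ bins.*

Indeed, at most $m$ small items join bins of the first batch. All other small items lie, at most two per bin, in bins opened by small items.

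### 2.2 Classes of Online Algorithms

Let $\boldsymbol n=(n_s)_{s\in S}$ list the numbers of items of each size in an input. The following are the two restrictions of [1].

**Definition 2.** An online algorithm is *order-independent* if its number of bins is a function $ALG(\boldsymbol n)$ of $\boldsymbol n$. It is *max-linear* if, in addition, there are $\boldsymbol w^{(1)},\dots,\boldsymbol w^{(M)}\in\mathbb R^S$ and a constant $\Delta$ such that, for all $\boldsymbol n$,

$$\Bigl|ALG(\boldsymbol n)-\max_i\ \boldsymbol w^{(i)}\cdot\boldsymbol n\Bigr|<\Delta.$$

A maximum of linear functions is subadditive, so a max-linear algorithm satisfies

$$ALG(\boldsymbol n+\boldsymbol n')\le ALG(\boldsymbol n)+ALG(\boldsymbol n')+3\Delta. \tag{1}$$

For sizes in $S$, let $R(S)$, $R_{\rm OI}(S)$, and $R_{\rm ML}(S)$ be the infimum of $R_{ALG}$ over all, all order-independent, and all max-linear online algorithms, respectively. Clearly $R(S)\le R_{\rm OI}(S)\le R_{\rm ML}(S)$.

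## 3. Theorem for Bounding the Ratio from Below

**Theorem 1.** *Let $0<\varepsilon<2/5$, and let $S$ contain a staircase of length $K$.*

*(a) If $K$ is sufficiently large in terms of $\varepsilon$, then $R_{\rm OI}(S)\ge\sqrt2-\varepsilon$.*

*(b) If $K\ge\lceil 2r/\varepsilon\rceil^{\,r-1}$, where $r=\lfloor1/\varepsilon\rfloor+1$, then $R_{\rm ML}(S)\ge\frac32-\varepsilon$.*

### 3.1 An Example with Eight Sizes

Before the proofs, we show that a staircase of length four gives $R_{\rm OI}(S)\ge\frac{35}{26}>\frac43$.

Let $ALG$ be order-independent, let $\rho>R_{ALG}$, and let $m$ be large and even. Write $P_a$ and $Q_a$ for a small and a large batch at position $a$. Present

$$Q_4,\ P_1,\ Q_1,\ P_2,\ Q_2,\ P_3,\ Q_3,\ P_4.$$

Just before $P_{i+1}$, there are $i$ small batches and $i+1$ large batches. Had the small ones come first, they would have occupied at most $\rho im/2$ bins. At least $(1-\rho/2)im$ of these would have held two small items. By order independence, the current number of bins is therefore at least $(i+1)m+(1-\rho/2)im$.

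Just after $P_{i+1}$, the optimum is $(i+1)m$. Hence $P_{i+1}$ opens at most $\bigl(\rho-1+(3\rho/2-2)i\bigr)m$ bins. Summing over $i=0,\dots,3$ and applying Observation 1 gives $13\rho-16\ge3/2$, that is, $\rho\ge35/26$.

### 3.2 Proofs

We prove two lemmas for part (a) and one for part (b).

Consider words over the letters $P$ (small) and $Q$ (large). A *placement* of a word assigns strictly increasing positions to its letters. It represents the multiset with one batch for each letter. Thus a word records the order of positions, and says nothing about arrival times.

**Lemma 1.** *For every positive integer $\ell$ there is a $K$ with the following property. For every staircase of length $K$, every order-independent $ALG$, and every $m$, there is a set $X$ of $4\ell$ positions such that the values of $ALG$ on any two placements of the same word in $X$ differ by at most $m/(4\ell)$.*

*Proof.* For each word of length $k\le4\ell$, color each $k$-element set of positions by $\lfloor4\ell\,ALG(\boldsymbol n)/m\rfloor$, where $\boldsymbol n$ is the corresponding placement. Since $ALG(\boldsymbol n)\le km$, both the number of colorings and the number of colors are bounded in terms of $\ell$ alone.

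Ramsey's theorem [14] says that for all $k,c,h$, every $c$-coloring of the $k$-element subsets of a sufficiently large finite set is constant on the $k$-element subsets of some $h$-element set. Apply it to our colorings one after another. □

Fix $\ell$, $ALG$, $m$, and $X$ as in Lemma 1. For $1\le i\le\ell$ and $0\le j<\ell$, let

$$D(i,j)=(PQ)^i\,Q\,(PQ)^j.$$

Deleting either of its two adjacent $Q$'s leaves $(PQ)^{i+j}$.

Choose one placement of $D(i,j)$ in $X$, and present it with the batch of the $(2i+1)$-th letter last. Let $\beta(i,j)\in[0,1]$ be the fraction of that batch that joins bins. Applying Lemma 1 to the words before and after the last batch gives the following.

> $(*)$ Whenever an arriving large batch turns a placement of $(PQ)^{i+j}$ in $X$ into a placement of $D(i,j)$ in $X$, the fraction of it that joins bins is within $1/(2\ell)$ of $\beta(i,j)$.

It does not matter which of the two adjacent $Q$'s is the new batch. The next lemma uses both possibilities. Put $\sigma_i=\sum_{j=0}^{\ell-1}\beta(i,j)$.

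**Lemma 2.** *Suppose that $ALG(I)\le\rho\,OPT(I)$ whenever $OPT(I)\ge m$. Then for all integers $0\le p<k\le\ell$,*

$$\sigma_k+\sum_{i=1}^{p}\bigl(1-\beta(i,k-p-1)\bigr)\le(2\rho-2)k+1. \tag{2}$$

*Proof.* Take a placement of $(PQ)^{k+\ell}$ in $X$. Name its batches $P_1,Q_1,\dots,P_{k+\ell},Q_{k+\ell}$ in increasing order of position. Present them in three phases:

1. $P_1$, $Q_{p+1}$, and all $P_t,Q_t$ with $p+2\le t\le k$;
2. $Q_1,P_2,Q_2,P_3,\dots,Q_p,P_{p+1}$ (nothing if $p=0$);
3. $Q_{k+\ell},P_{k+\ell},Q_{k+\ell-1},P_{k+\ell-1},\dots,Q_{k+1},P_{k+1}$.

After Phase 2, exactly the batches with indices $1,\dots,k$ have arrived. There are $2km$ items, the optimum is $km$, and each used bin holds one or two items. So at most $2\rho km-2km$ items are alone at that moment. We bound their number from below, counting large and small items separately.

For $1\le i\le p$, the arrival of $Q_i$ turns the word $(PQ)^{i+k-p-1}$ into $D(i,k-p-1)$. The adjacent large batches are $Q_i$ and $Q_{p+1}$. By $(*)$, at least

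$$\Bigl(1-\beta(i,k-p-1)-\frac1{2\ell}\Bigr)m$$

items of $Q_i$ open bins. They are still alone after Phase 2, because all small items arriving after them are at higher positions.

For $0\le j<\ell$, the arrival of $Q_{k+\ell-j}$ turns $(PQ)^{k+j}$ into $D(k,j)$. By $(*)$, at least $\bigl(\beta(k,j)-\frac1{2\ell}\bigr)m$ of its items join bins. The small items presented so far in Phase 3 are at higher positions and do not fit with them. Hence each joins a small item that was alone after Phase 2. No small item is joined twice.

Adding the two counts gives (2), since the errors total $(p+\ell)/(2\ell)\le1$. □

**Lemma 3.** *Let $r,b$ be positive integers and let $\eta>0$ satisfy $b\eta\ge r$. Consider a staircase of length $b^{r-1}$ and an order-independent algorithm. For every $m$ there are positions $a_1\le\dots\le a_r$ and inputs $C_0,\dots,C_{r-1}$, with $C_0$ empty, such that:*

*(i) for $t\ge1$, $C_t$ consists of $C_{t-1}$, then a small batch at $a_t$, then zero or more large batches at positions below $a_{t+1}$;*

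*(ii) a large batch at $a_r$, appended to any $C_t$, opens at least $(1-\eta)m$ bins.*

*Proof.* Call a position *costly* for an input if appending a large batch at that position opens at least $(1-\eta)m$ bins. We construct intervals of positions $W_0\supseteq\dots\supseteq W_{r-1}$ with $|W_t|=b^{r-1-t}$ such that every position of $W_t$ is costly for $C_t$. Let $W_0$ contain all positions.

Given $C_{t-1}$ and $W_{t-1}$, append a small batch at $a_t=\min W_{t-1}$. Divide $W_{t-1}$ into $b$ equal intervals and scan them in increasing order. If the current interval has a position that is not costly for the current input, append a large batch there and move to the next interval. Otherwise stop, and let $W_t$ be this interval and $C_t$ the current input.

In each appended large batch, more than $\eta m$ items join small items, all distinct. There are fewer than $rm\le b\eta m$ small items, so the scan stops before the intervals run out. The large batches appended during the scan all lie below $W_t$.

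Finally, let $a_r$ be the single position of $W_{r-1}$. It belongs to every $W_t$, which gives (ii). □

*Proof of Theorem 1.* (a) Define

$$p_0=\lceil8/\varepsilon\rceil,\qquad p_{t+1}=\lceil\sqrt2\,p_t\rceil,\qquad \ell=p_{\lfloor16/\varepsilon\rfloor+1},$$

and take $K$ from Lemma 1. Suppose that an order-independent algorithm has $R_{ALG}<\rho:=\sqrt2-\varepsilon$. Choose $m$ so large that Lemma 2 applies.

Put $T(p)=\sigma_1+\dots+\sigma_p\ge0$. Since $0<2\rho-2<1$, the case $p=0$ of (2) gives $\sigma_k\le2k$. Thus $T(p)\le2p^2$.

Let $p\ge p_0$ and $q=\lceil\sqrt2\,p\rceil\le\ell$. Sum (2) over $k=p+1,\dots,q$. The subtracted terms $\beta(i,k-p-1)$ have distinct index pairs with $i\le p$, so their sum is at most $T(p)$. We obtain

$$T(q)-2T(p)+(q-p)p\le(\rho-1)(q^2-p^2+q-p)+(q-p).$$

We have $(\sqrt2-1)p\le q-p\le p$ and $q^2\le2p^2+4p$. The right-hand side is therefore at most $(\sqrt2-1-\varepsilon)p^2+4p$, and

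$$T(q)\le2T(p)-\varepsilon p^2+4p\le2T(p)-\frac{\varepsilon}{2}p^2.$$

Since $2p^2\le q^2\le4p^2$, it follows that

$$\frac{T(q)}{q^2}\le\frac{T(p)}{p^2}-\frac\varepsilon8 .$$

Applying this along $p_0,p_1,\dots,\ell$ gives $T(\ell)<0$, a contradiction.

(b) Suppose that a max-linear algorithm has $R_{ALG}<\frac32-\varepsilon$. A small batch together with a large batch at the same or a higher position has optimum $m$. By (1), for sufficiently large $m$, adding such a pair to *any* input increases the number of bins by at most $(\frac32-\varepsilon)m$.

Apply Lemma 3 with $\eta=\varepsilon/2$ and $b=\lceil2r/\varepsilon\rceil$. Let $Q$ be a large batch at $a_r$ and let $P_t$ be the small batch at $a_t$. Present $Q$, then $C_{r-1}$, then $P_r$. Identifying inputs with their count vectors, we see that the number of bins opened by $P_t$ is

$$
\begin{aligned}
&ALG(C_{t-1}+Q+P_t)-ALG(C_{t-1}+Q)\\
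&\qquad\le\Bigl(\frac32-\varepsilon\Bigr)m-(1-\eta)m=\frac{1-\varepsilon}{2}\,m.
\end{aligned}
$$

As $r\varepsilon>1$, the small items open fewer than $(r-1)m/2$ bins in total. By Lemma 3(i), this contradicts Observation 1. □

## 4. Designing Online Algorithms That Attain the Bounds

In Sects. 4.1–4.4 we assume $S\subset(1/3,1]$. For a given input, let $u$ and $v$ be the numbers of small and large items. Fix an optimal packing, and let $\mu$ be the number of its bins that hold both a small and a large item. Then

$$\mu\le v,\qquad OPT\ge v+\frac{u-\mu}{2}. \tag{3}$$

Packing each size separately is max-linear, and it uses at most $v+u/2+d\le\frac32OPT+d$ bins. This matches Theorem 1(b). We next match Theorem 1(a).

### 4.1 Algorithm MTT

Algorithm MTT (Match To a Target) has a parameter $x\in(0,1)$. The $t$-th item of each small size is *red* if $\lfloor xt\rfloor>\lfloor x(t-1)\rfloor$, and *blue* otherwise. Thus exactly $\lfloor xn_s\rfloor$ items of a small size $s$ are red.

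For real $\theta$, let $A(\theta)$ be the number of red items of size at most $\theta$. Let $B(\theta)$ be the number of large items with gap greater than $\theta$. The *target* is

$$H(\boldsymbol n)=\min_{\theta\in\mathbb R}\ \max\{A(\theta),B(\theta)\}.$$

**Algorithm 1: MTT.** For each arriving item:

1. If it is blue, pack it with the blue items of its size, two per bin.
2. If it is red or large and $H$ does not increase, let it open a bin.
3. If it is red and $H$ increases, let it join any large item that is alone and fits with it.
4. If it is large and $H$ increases, let it join any red item that is alone and fits with it.

### 4.2 Number of Bins Used by Algorithm MTT

**Lemma 4.** *The partner required in Steps 3 and 4 always exists. Algorithm MTT is order-independent, with*

$$MTT(\boldsymbol n)=v+\sum_{s\le1/2}\left\lceil\frac{n_s+\lfloor xn_s\rfloor}{2}\right\rceil-H(\boldsymbol n). \tag{4}$$

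*Proof.* Initially $H=0$, and each arrival increases $H$ by zero or one. We show by induction that exactly $H$ bins hold a red and a large item.

Suppose that an arrival raises the target from $h$ to $h+1$. Let $\theta^*$ attain the minimum before the arrival. At that time $A(\theta^*)\le h$ and $B(\theta^*)\le h$.

If the new item is red with size $s$, then $s\le\theta^*$, since otherwise the value at $\theta^*$ would not change. Choose $\theta<s$ such that no gap lies in $(\theta,s)$. The arrival does not change $A(\theta)$, so $A(\theta)\le h$. Hence $B(\theta)\ge h+1$. Thus at least $h+1$ large items fit with the new item, and at most $h$ of them have partners.

If the new item is large with gap $g$, then likewise $g>\theta^*$. The arrival does not change $B(g)$, so $B(g)\le h$. Hence $A(g)\ge h+1$. Thus at least $h+1$ red items fit with the new item, and one of them is alone.

Counting the blue bins, the red items, and the large items, and subtracting the $H$ shared bins, gives (4). □

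### 4.3 Optimizing the Parameter

Let $\theta^*$ attain $H$ at the end of the input. Each of the $\mu$ mixed bins of the optimal packing has a small item of size at most $\theta^*$ or a large item with gap greater than $\theta^*$. There are at most $(A(\theta^*)+d)/x$ such small items. Consequently

$$\mu\le\frac{H+d}{x}+H,\qquad\text{and so}\qquad H\ge\frac{x}{1+x}\,\mu-d.$$

Substituting this into (4) and using $\mu\le v$, we get

$$
\begin{aligned}
MTT(\boldsymbol n)&\le v+\frac{1+x^2}{2(1+x)}\,\mu+(1+x)\frac{u-\mu}{2}+2d\\
&\le\Bigl(\frac{1+x}{2}+\frac1{1+x}\Bigr)v+(1+x)\frac{u-\mu}{2}+2d.
\end{aligned}
$$

For $x=\sqrt2-1$, both coefficients equal $\sqrt2$. With (3), this proves the following.

**Theorem 2.** *For every set $S\subset(1/3,1]$ of $d$ sizes, algorithm MTT with $x=\sqrt2-1$ is order-independent and uses at most $\sqrt2\,OPT+2d$ bins.*

### 4.4 An Unrestricted Algorithm for Comparison

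**Lemma 5.** *For every set $S\subset(1/3,1]$ of $d$ sizes, some online algorithm uses at most $\frac43OPT+d+1$ bins.*

*Proof.* Color every third item of each size red and the others blue, now including the large sizes. Pack them as follows.

- Red small items and blue large items open bins.
- A red large item joins the largest red small item that is alone and fits. If there is none, it opens a bin.
- A blue small item joins the largest blue large item that is alone and fits. Those that find none are packed two per bin among themselves.

Let $M_1$ and $M_2$ be the numbers of red and blue small–large pairs formed. The algorithm uses at most $v+\frac23u-M_1-\frac12M_2+1$ bins.

Let $G_1$ be the bipartite graph joining each small item to every later large item that fits with it. Let $G_2$ join each large item to every later small item that fits with it. Writing $\nu$ for the size of a maximum matching, we have $\mu\le\nu(G_1)+\nu(G_2)$.

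The red pairs form a maximum matching among the red vertices of $G_1$. To see this, take a maximum matching that agrees with the algorithm on all red large items before some red large item $z$. If the algorithm leaves $z$ unmatched, so does the matching. Suppose the algorithm pairs $z$ with $y$, while the matching contains $zy'$ and $z'y$. Then $y'$ is no larger than $y$ and precedes $z$, which precedes $z'$. So these edges can be replaced by $zy$ and $z'y'$. If only one of the two edges is present, replace it by $zy$. Repeating this proves the claim. The same argument applies to the blue pairs in $G_2$.

By König's theorem, the red subgraph of $G_1$ has a vertex cover of size $M_1$. For each small size, select all items preceding its first uncovered red item. For each large size, select all items following its last uncovered red item. If a size has no uncovered red item, select all its items.

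The selected items cover $G_1$, since an edge between unselected items would give an edge between uncovered red items. Within each size, the selected items are consecutive, and the red ones among them belong to the original cover. Among $c$ consecutive items of one size, at least $(c-2)/3$ are red. Hence $\nu(G_1)\le3M_1+2d$.

Likewise, at least $2(c-1)/3$ of $c$ consecutive items are blue. Exchanging the roles of small and large gives $\nu(G_2)\le\frac32M_2+d$.

Thus $M_1+\frac12M_2\ge\mu/3-d$. The number of bins is at most $v+\frac13\mu+\frac23(u-\mu)+d+1$, and (3) completes the proof. □

### 4.5 Tight Ratios and Complement-Closed Sets

For $K\ge1$, put $N=8K^2$ and define the complement-closed set

$$S_K=\Bigl\{\frac1N\Bigr\}\cup\Bigl\{\frac12\pm\frac aN\ \Big|\ 1\le a\le K\Bigr\}.$$

**Theorem 3.** *With suprema taken over all finite sets $S\subset(1/3,1]$,*

$$\sup_S R(S)=\frac43,\qquad \sup_S R_{\rm OI}(S)=\sqrt2,\qquad \sup_S R_{\rm ML}(S)=\frac32.$$

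*Moreover, $R(S_K)$, $R_{\rm OI}(S_K)$, and $R_{\rm ML}(S_K)$ tend to these respective values as $K\to\infty$.*

*Proof.* In both statements, the lower bounds follow from Theorem 1 and the two-size bound $4/3$ quoted in Sect. 1.2. The upper bounds for $S\subset(1/3,1]$ were proved above. It remains to handle the size $1/N$ in $S_K$.

Let $\delta=K/N$. Collect the $1/N$-items into containers holding $N/2-K$ items each. When a container receives its first item, pass it to one of our three algorithms as an item of size $\frac12-\delta$. The number of containers is $\lceil n_{1/N}/(N/2-K)\rceil$, so order independence and max-linearity are preserved.

Every object passed to the algorithm has size at least $\frac12-\delta$, and at most one container is incomplete. By volume, there are at most $2\,OPT/(1-2\delta)+1$ objects.

A container fits with any single object. Remove the $1/N$-items from an optimal packing, add containers until each bin holds two objects or no container remains, and pack any remaining containers in pairs. This uses at most $OPT/(1-2\delta)+1$ bins. Hence each upper bound grows by a factor of at most $1/(1-2\delta)$, which tends to one. □

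## 5. Order-Independent Packings and Algorithm DAR

Algorithm DAR [1] fixes in advance the bin of the $t$-th item of each size. It therefore has an *order-independent packing*: the multiset of bin contents, each viewed as a multiset of sizes, depends only on $\boldsymbol n$. This is a form of history independence [16].

Let $t_1=2$, $t_{i+1}=t_i(t_i-1)+1$, and $h_\infty=\sum_{i\ge1}1/(t_i-1)=1.69103\ldots$. Give an item of size $s$ the weight $1/\lfloor1/s\rfloor$. Lee and Lee [11] showed that every feasible bin has weight at most $h_\infty$. They also showed that no algorithm with a bounded number of open bins has ratio below $h_\infty$ on arbitrary sizes.

The latter result is applied to DAR in [1]. However, DAR can keep arbitrarily many bins waiting for a size that has not yet arrived, so that result does not cover it. The next theorem recovers the bound in the limit.

**Theorem 4.** *For the sizes $\{1/N,\dots,N/N\}$, the infimum of $R_{ALG}$ over online algorithms with an order-independent packing tends to $h_\infty$ as $N\to\infty$.*

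*Proof.* Packing each size separately gives the upper bound, by the bound on bin weights.

For the lower bound, fix $k$ and recall that $\sum_{i\le k}1/t_i<1$. For large $N$, we can choose a pair of distinct sizes in $(1/t_i,1/(t_i-1)]$ for each $i\le k$, such that any selection of one item from each pair fits in a bin. Let $\Pi$ be the algorithm's packing of $m$ items of each of these $2k$ sizes.

Select one size from each pair, uniformly and independently, and present all items of the selected sizes first. This prefix has optimum $m$. The bins used for it are exactly the bins of $\Pi$ that contain a selected size.

Consider a bin of $\Pi$ in which $j$ pairs are represented. It contains a selected size with probability at least $1-2^{-j}$. This is at least half its weight:

- If $j=1$, its weight is at most $1$.
- If $j=2$, its weight is at most $3/2$. Without a large item, each weight is at most $3/2$ times the size. With a large item, there are at most $(t_i-1)/2$ items of the other pair $i$.
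- If $j\ge3$, its weight is at most $h_\infty<7/4$.

The expected number of bins for the prefix is thus at least half the weight of $\Pi$, namely $m\sum_{i\le k}1/(t_i-1)$. Some selection uses at least this many bins. Letting $m$, then $N$, and then $k$ tend to infinity proves the theorem. □

## 6. Concluding Remarks

We have shown that optimizing within class max-linear need not produce an optimal online algorithm, even for complement-closed sizes. The proof of Theorem 1(b) uses max-linearity only through (1). It therefore applies whenever the number of bins is within a constant of a convex, positively homogeneous function, two of the properties suggested for further study in [1]. For long staircases, the improvement of MTT over $3/2$ requires giving up (1).

Two questions remain open. The staircase in Theorem 1(a) comes from Ramsey's theorem and is extremely long, and we do not know how quickly $\sqrt2$ is really approached. Also, our separations concern sizes above $1/3$ and the sets $S_K$. We do not know whether $R$, $R_{\rm OI}$, and $R_{\rm ML}$ have different suprema over all finite subsets of $(0,1]$.
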